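\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\hu}{\widehat{\bu}}\newcommand{\hv}{\widehat{\bv}}
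\newcommand{\hC}{\widehat{\bC}}\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\title{A Short Proof of the Estimation and Prediction Bounds for SEED}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential estimation with eigen-decomposition (SEED) fits a sparse reduced-rank regression through a generalized eigenvalue problem. The main theorem of the 2016 preprint by Bahadori, Zheng, Liu and Lv bounds the error of each layer at the rate $\sqrt{\log(pq)/n}$. As printed, that theorem is false: it omits a sparsity factor that no estimator can avoid. We give a short proof of the corrected theorem, with all five bounds and the original constants. Our factor never exceeds $\sqrt{s}$, where $s$ is the sparsity level. It equals one, so that the printed bounds are recovered, when for example the noise is isotropic and there are at least $s$ responses. The proof projects the eigenvalue equation onto the span of the true factors and the selected predictors, and needs only the min--max principle and one Gaussian norm bound. A separate short argument gives the same rate for the deflated form of SEED.
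\end{abstract}

\noindent\textit{Running title}: A short proof for SEED

\noindent\textit{Key words}: Reduced-rank regression; Sparsity; Generalized eigenvalue problem; Eigenvector perturbation; Deflation

\section{Introduction}

When many responses are regressed on many predictors, the dependence is often carried by a few latent factors, each built from a few predictors. Sparse reduced-rank regression models this situation. \citet{bunea2012} penalized the rank and the number of active predictors, and \citet{chen2012} estimated a sparse singular value decomposition. To reduce the cost of such methods, \citet{seed2016} proposed SEED, which obtains the factors from a sparse generalized eigenvalue problem. Theorem~1 of that work, which we call \emph{the preprint}, bounds the estimation and prediction errors of every layer at the rate $\sqrt{\log(pq)/n}$. The rate in the journal version \citep{seed2019} is $\sqrt{s\log(pq)/n}$, as reported by \citet{sess2020}.

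The preprint bases its analysis on perturbation theory for a generalized eigenvalue problem whose Gram matrix may be singular. Such theory can be avoided by comparing latent factors in $\mathbb{R}^n$ rather than coefficient vectors in $\mathbb{R}^p$. The closest earlier result of this kind is Proposition~1 of \citet{sess2020}. It treats the unconstrained eigenvectors of $\bY\bY^T$, for a different estimator, and pays for the noise in all $n$ dimensions. The idea of measuring a perturbation only on sparse subspaces appears in \citet{yuan2013} and \citet{tan2018} for the leading eigenvector, and in \citet{bunea2012} for projected Gaussian noise. We combine these ideas with the residual argument of \citet{davis1970}. Our treatment of deflation follows the scheme used by \citet{chen2020} for $L_1$-penalized layers. The proofs in the appendices of the two SEED papers were not available to us, so we make no line-by-line comparison with them.

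This note makes three contributions. The first is a four-step proof of the corrected theorem with the constants of the preprint. It uses no perturbation lemma, no series expansion and no inverse of the Gram matrix. The second is an example showing that the printed statement cannot be proved, and that our sparsity factor is needed up to a logarithm. The third concerns the preprint's assumption that the exact eigenvectors are sparse. We show that this is only an idealization, and we also cover two versions of SEED that do without it.

Section~\ref{sec:method} sets up the model and the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:dis} comments on their scope. The proofs are in the Appendix. The proof of the main theorem is Appendix~\ref{app:main}, and it does not depend on the other proofs.

\section{Sequential estimation with eigen-decomposition}\label{sec:method}

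\subsection{Model and notation}

We observe $\bY=\bX\bC^*+\bE$, where $\bX\in\mathbb{R}^{n\times p}$ is fixed and the rows of $\bE\in\mathbb{R}^{n\times q}$ are independent $\mathcal{N}(\mathbf{0},\bSig)$ vectors with $\bSig\ne\mathbf{0}$. Put $\bP=n^{-1}\bX^T\bX$. The coefficient matrix is a sum of layers,
\[
\bC^*=\sum_{k=1}^{r^*}\bC_k^*,\qquad \bC_k^*=\bu_k^*\bv_k^{*T},
\]
where the $\bu_k^*$ are $\bP$-orthogonal unit vectors and the $\bv_k^*$ are orthogonal. The layers are ordered so that $\sigma_k=(nq)^{-1/2}\|\bX\bC_k^*\|_F$ decreases, and we set $\sigma_{r^*+1}=0$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. Let $s^*=\max_k\|\bu_k^*\|_0$, and fix $s$ with $s^*<s\le p$.

\subsection{Description of the estimators}

Let $T$ be a set of predictors, possibly data-dependent, that contains the supports of all the $\bu_k^*$. Consider the problem
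\begin{equation}\label{eq:gep}
\bX_T^T\bY\bY^T\bX_T\,\bu=\lambda\,\bX_T^T\bX_T\,\bu
\end{equation}
for vectors supported in $T$, with eigenvalues counted modulo the null space of $\bX_T$. An \emph{exact solution} consists of $s$-sparse, $\bP$-orthogonal unit eigenvectors $\hu_1,\dots,\hu_{r^*}$ for the $r^*$ largest eigenvalues in decreasing order, together with
\begin{equation}\label{eq:v}
\hv_k=\frac{\bY^T\bX\hu_k}{\|\bX\hu_k\|^2},\qquad \hC_k=\hu_k\hv_k^T .
\end{equation}
Signs are always chosen so that $\hu_k^T\bu_k^*\ge0$.

The estimator analyzed in the preprint is the exact solution with $T=\{1,\dots,p\}$, whose existence is assumed there. This assumption is a strong one.

\begin{proposition}\label{prop:exact}
If $s<\rank(\bX)$, then almost surely there is no exact solution with $T=\{1,\dots,p\}$.
\end{proposition}

This is why we allow a general $T$. It costs nothing in the proof, and it covers SEED applied after a screening step that retains the true predictors and at most $s$ predictors in all.

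We also consider the residual update from Section~3 of the preprint, without its refitting of the singular values. Start from $\bY_1=\bY$. At step $k$, let $\hu_k$ maximize $\|\bY_k^T\bX\bu\|/\|\bX\bu\|$ over $s$-sparse unit vectors, apply \eqref{eq:v} with $\bY_k$ in place of $\bY$, and put $\bY_{k+1}=\bY_k-\bX\hC_k$. We call the output a \emph{deflated solution}. By compactness, one always exists under Condition~\ref{c:re} below.

\section{Asymptotic properties of SEED}\label{sec:theory}

\subsection{Technical conditions}

\begin{condition}[Sparse eigenvalues]\label{c:re}
For some constant $\phi_s>0$, every $2s$-sparse $\bz\in\mathbb{R}^p$ satisfies $\phi_s\|\bz\|^2\le\bz^T\bP\bz\le\phi_s^{-1}\|\bz\|^2$.
\end{condition}

\begin{condition}[Separation]\label{c:gap}
For some constant $d_\sigma>0$, we have $\sigma_k^2-\sigma_{k+1}^2\ge d_\sigma$ for $k=1,\dots,r^*$.
\end{condition}

The preprint describes its first condition as a bound on the $2s$-sparse eigenvalues, which is what we have written, but displays it in terms of $\|\bP\bz\|/\|\bz\|$. For the preprint's estimator, Theorem~\ref{th:main} holds under either form. Indeed, the two forms coincide when $s=p$. When $s<p$, the displayed form gives $\rank(\bX)\ge\min(2s,p)>s$, and Proposition~\ref{prop:exact} leaves nothing to prove.

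The preprint states its second condition only for $k<r^*$. The case $k=r^*$ has to be included, as it is in \citet{sess2020}. Otherwise $d_\sigma$ would be unconstrained when $r^*=1$, and the constant $C_u$ below could be made arbitrarily small. Equivalently, one may keep the printed range and replace $d_\sigma$ by $\min(d_\sigma,\sigma_{r^*}^2)$.

Put $P^2=\max_j\bP_{jj}$, $\gamma^2=\max_j\bSig_{jj}$ and $V=\max_k\|\bv_k^*\|/\sqrt q$. As in the preprint, $\gamma$ and $V$ are bounded and $s^*\ll p$. Of the last assumption we use only that $p\to\infty$.

\subsection{Main results}

For $\delta\in(0,1)$, which may depend on $n$, define
\[
\kappa=\max\Big\{1,\ \frac{s\|\bSig\|}{q\gamma^2}\Big\},\qquad
t_n=\sqrt{\frac{\kappa}{n}\log\frac{pq}{\delta}} .
\]
Since $\|\bSig\|\le\tr\bSig\le q\gamma^2$, we always have $1\le\kappa\le s$. The constants of the preprint are
\[
C_u=\frac{4\gamma P\sigma_1}{d_\sigma\phi_s^{5/2}},\qquad
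C_v=2\sqrt2\,\phi_s^{-3/2}\big(2V\phi_s^{-1/2}+\sigma_1\big)C_u+2\sqrt2\,\phi_s^{-1}\gamma P .
\]

\begin{theorem}[Estimation and prediction bounds]\label{th:main}
Assume Conditions \ref{c:re} and \ref{c:gap} and $t_n\to0$. On an event of probability at least $1-\delta$, every exact solution satisfies, uniformly in $k=1,\dots,r^*$,
\begin{align*}
\|\hu_k-\bu_k^*\|&\le C_u\,t_n+o(t_n),\\
q^{-1/2}\|\hv_k-\bv_k^*\|&\le C_v\,t_n+o(t_n),\\
n^{-1/2}\|\bX(\hu_k-\bu_k^*)\|&\le\phi_s^{-1/2}C_u\,t_n+o(t_n),\\
q^{-1/2}\|\hC_k-\bC_k^*\|_F&\le(VC_u+C_v)\,t_n+o(t_n),\\
(nq)^{-1/2}\|\bX(\hC_k-\bC_k^*)\|_F&\le\phi_s^{-1/2}(VC_u+C_v)\,t_n+o(t_n).
\end{align*}
\end{theorem}

Replacing $\kappa$ by its upper bound $s$ gives the rate of the journal version, with no assumption on $\bSig$ beyond a bounded diagonal. If $s\|\bSig\|\le q\gamma^2$, for instance if $\bSig=\gamma^2\bI$ and $s\le q$, then $\kappa=1$ and the five bounds are exactly those printed in the preprint. The preprint asserts them with $\kappa=1$ in all cases. The next result shows that this is impossible.

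\begin{proposition}[The printed rate is unattainable]\label{prop:lower}
Let $p=n$, $q=\lfloor n^{1/4}\rfloor$, $m=\lfloor n^{1/2}\rfloor$, $\bX=\sqrt n\,\bI$, $\bSig=\bI$ and $r^*=1$. For $\omega\in\{-1,1\}^m$, let
\[
\bu_1^*=(nq)^{-1/2}\big(\omega_1,\dots,\omega_m,\sqrt{nq-m},0,\dots,0\big)^T,\qquad \bv_1^*=(1,\dots,1)^T .
\]
For every estimator $\hC_1$ there is a choice of $\omega$ for each $n$ such that, with probability tending to one,
\[
q^{-1}\|\hC_1-\bC_1^*\|_F^2\ge\frac{m}{30\,nq}.
\]
\end{proposition}

In this example $\phi_s=d_\sigma=P=\gamma=V=\sigma_1=1$ under either form of Condition~\ref{c:re}. Also $s^*\ll p$, $r^*\ll\min(p,q)$ and $\log(pq)=o(n)$. For fixed $\delta$, the fourth printed bound is therefore $O(\sqrt{\log n/n})$, while the error is at least of order $n^{-3/8}$. This applies in particular to the preprint's estimator with $s=p$, which exists here. Taking $s=m+2$ instead gives $\kappa=s/q$, so the lower bound on the error has order $\sqrt{\kappa/n}$. Lower bounds of this type are well known; see \citet{raskutti2011} and \citet{ma2014}.

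The deflated solution needs neither sparse exact eigenvectors nor screening, and it attains the same rate.

\begin{theorem}[Deflated solutions]\label{th:defl}
Under the assumptions of Theorem~\ref{th:main} and on the same event, the five errors of every deflated solution are at most $Kt_n$ for all $k\le r^*$ and all large $n$. The constant $K$ depends only on $\phi_s$, $d_\sigma$ and the bounds on $\gamma$ and $V$.
\end{theorem}

\section{Discussion}\label{sec:dis}

The proof of Theorem~\ref{th:main} rests on one observation. An estimated factor and all the true factors lie in a subspace of dimension at most $s+r^*$, and the eigenvalue equation survives projection onto that subspace. The design condition is used only to pass from factors to coefficients. The proof also gives smaller constants than those stated, namely $4\gamma\sigma_1/(d_\sigma\phi_s)$ for $C_u$ and $\sigma_1\phi_s^{-3/2}C_u+\sqrt2\,\gamma\phi_s^{-1/2}$ for $C_v$.

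We do not obtain these constants for deflated solutions. The bound behind Theorem~\ref{th:defl} grows geometrically with the layer index, as it does in \citet{chen2020}. That theorem also assumes that each sparse maximization is solved globally. Iterative solvers, and the preprint's results on rank selection and support recovery, are not treated here.

\appendix
\section{Proofs}

Write $\phi=\phi_s$, $d=d_\sigma$, $r=r^*$ and $\ell=\log(pq/\delta)$. Put
\[
\bA=\frac{\bX}{\sqrt n},\qquad
\bZ=\frac{\bY}{\sqrt{nq}},\qquad
\bM=\frac{\bX\bC^*}{\sqrt{nq}},\qquad
\bW=\frac{\bE}{\sqrt{nq}},
\]
so that $\bZ=\bM+\bW$. Let $\ba_k$, $\bb_k$ and $\bx_k$ be the unit vectors in the directions of $\bA\bu_k^*$, $\bv_k^*$ and $\bA\hu_k$. Then $\bM=\sum_k\sigma_k\ba_k\bb_k^T$ is a singular value decomposition. Let $\theta_k$ be the angle between $\bx_k$ and $\ba_k$. The two conditions give $rd\le\sigma_1^2\le V^2/\phi$, so $r$ and $\sigma_1$ are bounded.

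\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\paragraph{Step 1: The noise.}
For $|S|\le s$, let $\Pi_S$ be the orthogonal projection onto the span of $\ba_1,\dots,\ba_r$ and the columns of $\bX_S$. Set
\[
\eps=\max_{|S|\le s}\|\Pi_S\bW\|=\max_{|S|=s}\|\Pi_S\bW\| .
\]
We use the following standard bound \citep[Theorem~6.1]{wainwright2019}. If $\bG$ has $m$ independent $\mathcal{N}(\mathbf{0},\bSig)$ rows and $t>0$, then
\[
\Pr\Big\{\|\bG\|>\sqrt{\tr\bSig}+\|\bSig\|^{1/2}(\sqrt m+t)\Big\}\le e^{-t^2/2}.
\]
Apply it with $t=\sqrt{2s\ell}$ to $\bG=\bO^T\bE$, where the $m\le s+r$ columns of $\bO$ form an orthonormal basis of the range of $\Pi_S$. There are at most $p^s$ sets of size $s$, and $p^se^{-s\ell}\le\delta$. Since $\tr\bSig\le q\gamma^2$ and $\|\bSig\|\le q\gamma^2\kappa/s$, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\eps\le\gamma\sqrt{\kappa/n}\,\big(1+\sqrt{1+r}+\sqrt{2\ell}\,\big)=(1+o(1))\sqrt2\,\gamma\,t_n .
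\end{equation}
The last equality holds because $r$ is bounded and $\ell\to\infty$. The rest of the proof is deterministic. Note that $\|\bW^T\bx_k\|\le\eps$ for every $k$, since $\hu_k$ is $s$-sparse.

\paragraph{Step 2: The factors.}
Let $\Pi$ be the orthogonal projection onto the column space of $\bX_T$, which contains every $\ba_j$. Equation \eqref{eq:gep} says that $\bx_1,\dots,\bx_r$ are orthonormal leading eigenvectors of $\Pi\bZ\bZ^T\Pi$, with eigenvalues $\hs_k^2=\|\bZ^T\bx_k\|^2$.

The min--max principle, applied to the span of $\ba_1,\dots,\ba_k$, gives $\hs_k\ge\sigma_k-\eps$. Conversely, the span of $\bx_1,\dots,\bx_k$ contains a unit vector $\bz$ orthogonal to $\ba_1,\dots,\ba_{k-1}$, and so
\[
\hs_k\le\|\bZ^T\bz\|\le\|\bM^T\bz\|+\|\bW^T\bz\|\le\sigma_k+\sqrt k\,\eps .
\]
Hence $\hs_k=\sigma_k+o(1)$, uniformly in $k$.

Now let $S$ be the support of $\hu_k$, so that $\Pi_S\Pi=\Pi_S$, $\Pi_S\bx_k=\bx_k$ and $\Pi_S\bM=\bM$. Apply $\Pi_S$ to the equation $\Pi\bZ\bZ^T\bx_k=\hs_k^2\bx_k$ and expand $\bZ\bZ^T=\bM\bM^T+\bM\bW^T+\bW\bZ^T$. This gives
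\[
(\hs_k^2\bI-\bM\bM^T)\,\bx_k=\bM\bW^T\bx_k+\Pi_S\bW\bZ^T\bx_k .
\]
The right side has norm at most $(\sigma_1+\hs_k)\eps$. On the invariant subspace $\ba_k^\perp$, every eigenvalue of $\bM\bM^T$, including zero, is at distance at least $d$ from $\sigma_k^2$. The left side therefore has norm at least $(d-|\hs_k^2-\sigma_k^2|)\sin\theta_k$. We conclude that
\begin{equation}\label{eq:angle}
\sin\theta_k\le(1+o(1))\,2\sigma_1\eps/d .
\end{equation}

\paragraph{Step 3: The singular vectors.}
Put $\bff=\bA\bu_k^*$ and $\bg=\bA\hu_k$. Both have norm between $\phi^{1/2}$ and $\phi^{-1/2}$. Let $c\bff$ be the projection of $\bg$ onto the line through $\bff$. The vector $\hu_k-c\bu_k^*$ is $2s$-sparse, so
\[
\|\hu_k-c\bu_k^*\|\le\phi^{-1/2}\|\bg-c\bff\|=\phi^{-1/2}\|\bg\|\sin\theta_k\le\phi^{-1}\sin\theta_k .
\]
With $\rho=\hu_k^T\bu_k^*\in[0,1]$, we have $\|\hu_k-\bu_k^*\|^2=2(1-\rho)\le2(1-\rho^2)\le2\|\hu_k-c\bu_k^*\|^2$. Thus
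\begin{equation}\label{eq:u}
\|\hu_k-\bu_k^*\|\le\sqrt2\,\phi^{-1}\sin\theta_k .
\end{equation}
Next, $\hv_k/\sqrt q=\bZ^T\bg/\|\bg\|^2$ and $\bv_k^*/\sqrt q=\bM^T\bff/\|\bff\|^2$. Hence
\[
\frac{\hv_k-\bv_k^*}{\sqrt q}=\frac{\bW^T\bx_k}{\|\bg\|}+\bM^T\Big(\frac{\bg}{\|\bg\|^2}-\frac{\bff}{\|\bff\|^2}\Big).
\]
The vector in parentheses has norm exactly $\|\bg-\bff\|/(\|\bg\|\|\bff\|)$, as one sees by squaring. Condition~\ref{c:re} now gives
\begin{equation}\label{eq:vb}
q^{-1/2}\|\hv_k-\bv_k^*\|\le\phi^{-1/2}\eps+\sigma_1\phi^{-3/2}\|\hu_k-\bu_k^*\| .
\end{equation}

\paragraph{Step 4: The five bounds.}
Condition~\ref{c:re} implies $\phi\le1$ and $P\ge\phi^{1/2}$. By \eqref{eq:noise}, \eqref{eq:angle} and \eqref{eq:u}, the first bound holds with the constant $4\gamma\sigma_1/(d\phi)\le C_u$. By \eqref{eq:vb}, the second holds with the constant $\sqrt2\,\gamma\phi^{-1/2}+\sigma_1\phi^{-3/2}C_u\le C_v$. The fourth follows from
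\[
\hC_k-\bC_k^*=(\hu_k-\bu_k^*)\bv_k^{*T}+\hu_k(\hv_k-\bv_k^*)^T .
\]
The third and fifth follow from the first and fourth by Condition~\ref{c:re}, because $\hu_k-\bu_k^*$ and each column of $\hC_k-\bC_k^*$ are $2s$-sparse. \qed

\subsection{Proof of Theorem \ref{th:defl}}

Put $\bZ_k=\bY_k/\sqrt{nq}$, $\by_k=\bZ_k^T\bx_k$ and $\bR_k=\sum_{j\ge k}\sigma_j\ba_j\bb_j^T$. Define
\[
\bD_k=\bx_k\by_k^T-\sigma_k\ba_k\bb_k^T=\frac{\bX(\hC_k-\bC_k^*)}{\sqrt{nq}},\qquad e_k=\|\bD_k\|_F .
\]
Then $\bZ_k=\bR_k+\bW-\sum_{j<k}\bD_j$. By construction, $\bx_k\by_k^T$ is a Frobenius-nearest matrix to $\bZ_k$ among the matrices $\bA\bu\by^T$ with $\bu$ $s$-sparse. Comparing it with $\sigma_k\ba_k\bb_k^T$ gives
\[
e_k^2\le2\langle\bD_k,\bR_{k+1}\rangle+2\langle\bD_k,\bW\rangle+2e_k\sum_{j<k}e_j .
\]
The matrix $\bD_k$ has rank at most two, and its columns lie in the range of some $\Pi_S$. Hence $\langle\bD_k,\bW\rangle\le\sqrt2\,e_k\eps$.

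Let $\bx'$ and $\by'$ be the components of $\bx_k$ and $\by_k$ orthogonal to $\ba_k$ and $\bb_k$, respectively. Then $\langle\bD_k,\bR_{k+1}\rangle=\bx'^T\bR_{k+1}\by'\le\sigma_{k+1}\|\bx'\|\|\by'\|$. The Cauchy--Schwarz inequality gives $(\bx_k^T\ba_k)(\by_k^T\bb_k)+\|\bx'\|\|\by'\|\le\|\by_k\|$, so
\[
e_k^2=\|\by_k\|^2+\sigma_k^2-2\sigma_k(\bx_k^T\ba_k)(\by_k^T\bb_k)\ge2\sigma_k\|\bx'\|\|\by'\| .
\]
Thus $2\langle\bD_k,\bR_{k+1}\rangle\le(\sigma_{k+1}/\sigma_k)e_k^2$. Since $1-\sigma_{k+1}/\sigma_k\ge d/(2\sigma_1^2)$, we obtain, with $H=4\sigma_1^2/d$,
\[
e_k\le H\Big(\sqrt2\,\eps+\sum_{j<k}e_j\Big),\qquad\text{and by induction}\qquad
\sum_{j\le r}e_j\le\sqrt2\,(1+H)^r\eps .
\]
Both $H$ and $r$ are bounded, so this sum is $O(t_n)$ by \eqref{eq:noise}.

Finally, $\sigma_k\sin\theta_k=\|(\bI-\bx_k\bx_k^T)\bD_k\|_F\le e_k$ and $\sigma_k\ge\sqrt d$, so $\sin\theta_k=O(t_n)$. Inequality \eqref{eq:u} holds unchanged. The proof of \eqref{eq:vb} applies with $\bR_k$ in place of $\bM$ and $\bW-\sum_{j<k}\bD_j$ in place of $\bW$, which replaces $\eps$ by $\eps+\sum_{j<k}e_j$. The other three bounds follow as in Step~4. \qed

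\subsection{Proof of Proposition \ref{prop:exact}}

Multiplying $\bY$ on the right by an orthogonal matrix does not change \eqref{eq:gep}, so we may assume that $\bSig$ is diagonal. Condition on all columns of $\bY$ except one that has positive noise variance. Identify the column space of $\bX$ with $\mathbb{R}^m$, where $m=\rank(\bX)$. The compression of $\bY\bY^T$ to this space is $\bB+\bh\bh^T$, where $\bB$ is fixed and positive semidefinite and $\bh$ has a density.

Almost surely $\bh$ is not orthogonal to a given leading eigenvector of $\bB$, so the largest eigenvalue $\lambda$ of $\bB+\bh\bh^T$ exceeds $\|\bB\|$. A corresponding unit eigenvector $\bx$ satisfies $(\lambda\bI-\bB)\bx=(\bh^T\bx)\bh$, and hence
\[
\bh=\pm\frac{(\lambda\bI-\bB)\bx}{\sqrt{\bx^T(\lambda\bI-\bB)\bx}} .
\]
If $\hu_1$ is $s$-sparse and $s<m$, then $\bx$ lies in one of finitely many fixed hyperplanes. For each of them, the pairs $(\lambda,\bx)$ form a manifold of dimension $m-1$. Its image in $\mathbb{R}^m$ under the smooth map above has measure zero. \qed

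\subsection{Proof of Proposition \ref{prop:lower}}

This is the usual hypercube argument. Draw $\omega$ uniformly at random. For $i\le m$, the variable $z_i=q^{-1/2}\sum_j\bY_{ij}$ has law $\mathcal{N}(\omega_i,1)$ given $\omega$, and the likelihood of $\omega$ is proportional to $\prod_ie^{\omega_iz_i}$. Given $\bY$, the signs are therefore independent. When $|z_i|\le1$, each value of $\omega_i$ has conditional probability at least $1/(1+e^2)>1/9$. Since $\Pr(|z_i|\le1)>0.4$, with probability tending to one there are at least $m/3$ such indices.

Let $\bg=q^{-1}\hC_1(1,\dots,1)^T$. By Chebyshev's inequality, applied conditionally on $\bY$ and $\hC_1$, with probability tending to one at least $m/30$ indices $i\le m$ satisfy $g_i\omega_i\le0$. Each of them contributes at least $1/(nq)$ to $\|\bg-\bu_1^*\|^2$, and $\|\bg-\bu_1^*\|^2\le q^{-1}\|\hC_1-\bC_1^*\|_F^2$. For some fixed $\omega$, the probability of this event is at least its average over $\omega$. \qed

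\end{document}
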